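\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\LE}{LE}
\newcommand{\E}{\mathbb{E}}

\title{On the Spectral Region near $1$ of Stochastic Matrices with an Arbitrary Zero Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We study the eigenvalues of the stochastic matrices supported on an arbitrary digraph $G$. We show that the opening of their spectral region at $1$ is governed by the \emph{necklace number} $\kappa$, the largest number of disjoint cycles of $G$ that each meet one further, common cycle in a path. For $\kappa\ge3$, the upper limit of $|\operatorname{Im}\lambda|/(1-\operatorname{Re}\lambda)$ as $\lambda\to1$ in the region lies between $\cot(\pi/\kappa)$ and $(\sqrt\kappa+14)^2/\pi$. It is therefore $\kappa/\pi+O(\sqrt\kappa)$, uniformly over all patterns of all orders. The main tool is a sharp inequality for absorption times: on a fixed digraph, the least limiting squared coefficient of variation, as the mean grows, is the reciprocal of the analogous number for paths, whenever that number is positive. Its proof uses loop erasure and Wilson's algorithm. We also determine the real spectral region of every strongly connected pattern.
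\end{abstract}

{\textbf{Keywords:}} Stochastic matrices, prescribed zero pattern, eigenvalue region, phase-type distribution, loop-erased random walk.

{\textbf{AMS subject classifications:}} 15A18, 15B51, 05C20, 60J10

\section{Introduction}

The zero pattern of a stochastic matrix records which transitions a Markov chain may make. The nonreal eigenvalues close to $1$ describe the slow oscillations of the chain, and the ratio $|\operatorname{Im}\lambda|/(1-\operatorname{Re}\lambda)$ compares their frequency with their damping. How large this ratio can be depends on the pattern.

Without a restriction on the pattern, the eigenvalues of stochastic matrices of a given order are described by the theorem of Karpelevich~\cite{Karpelevich}. Ran and Teng~\cite{RanTeng} studied the corresponding problem for prescribed zero patterns. Vagenende, Verbeken, Algaba and Guerry~\cite{VVAG} solved it for the $4$-cycle with self-loops, and Verbeken and Ginis~\cite{VGcycle} for the $n$-cycle with self-loops. Other structured families are treated in \cite{Kirkland, VGtwo, VGtoeplitz}. Each of these results uses the particular form of its family.

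In this paper, we consider all zero patterns at once. We prove that near $1$ every pattern behaves, to leading order, like the largest cycle with self-loops that it contains, provided that a self-loop may be stretched into a longer cycle. We call such a subgraph a necklace. If the largest necklace has $\kappa$ loops, the slope of the spectral region at $1$ is $\kappa/\pi+O(\sqrt\kappa)$, with an absolute constant. The rest of the digraph, however large, affects only the error term.

The proof has three parts. First, we bound from below the variance of the absorption time of a Markov chain on a given digraph. This bound has the best possible constant for every digraph. Second, the arguments of an eigenvector are used to turn the eigenvalue equation into a random walk that winds around the origin. Third, the variance bound is applied to short stretches of that walk, and the resulting paths are joined into a necklace.

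\section{Background and context}

Dmitriev and Dynkin~\cite{Dynkin} proved that the eigenvalues of a stochastic matrix of order $n\ge2$ satisfy
\begin{equation}\label{eq:DD}
|\operatorname{Im}\lambda|\le\cot(\pi/n)\,(1-\operatorname{Re}\lambda).
\end{equation}
Equality holds for the $n$-cycle with equal self-loops. For $n=4$ this gives the right boundary of the region in~\cite{VVAG}. Kellogg and Stephens~\cite{KS} showed that $n$ may be replaced by the length of a longest cycle of the digraph, if that length is at least two. Refinements involving cycle affinities were obtained by Kolchinsky, Ohga and Ito~\cite{KOI}.

The Kellogg--Stephens bound is sharp when every vertex has a self-loop. For other patterns it can be arbitrarily far from the truth near $1$. A single long cycle, for instance, has no eigenvalue near $1$ other than $1$ itself. To our knowledge, no graph parameter was known to give the slope at $1$ for all patterns, even up to a constant factor.

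Absorption times have a parallel history. Aldous and Shepp~\cite{AS} proved that the absorption time $T$ of a continuous-time chain with $n$ transient states satisfies $\Var T\ge(\E T)^2/n$. O'Cinneide~\cite{OC} strengthened this to a majorization statement, and Telek~\cite{Telek} treated discrete time. Theorem~\ref{thm:var} replaces the number of states by the optimal constant for the given digraph.

\section{Necklaces and the spectral region}

Digraphs may have self-loops. Paths and cycles are directed and do not repeat vertices. A single vertex is a path, and a self-loop is a cycle. Two subgraphs or walks \emph{meet} if they share a vertex, and are \emph{disjoint} otherwise. The length $|\cdot|$ of a walk is its number of arcs.

Let $G$ be a digraph on $n$ vertices in which every vertex has an outgoing arc. Its \emph{spectral region} $\Theta(G)$ is the set of eigenvalues of the row-stochastic matrices $A$ with $a_{vu}=0$ whenever $(v,u)$ is not an arc. Its \emph{slope} at $1$ is
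\[
S(G):=\limsup_{\lambda\to1,\ \lambda\in\Theta(G)\setminus\{1\}}\frac{|\operatorname{Im}\lambda|}{1-\operatorname{Re}\lambda},
\]
with $S(G)=0$ if $1$ is isolated in $\Theta(G)$. By continuity of eigenvalues, $S(G)$ does not change if all arcs are required to have positive weight.

\begin{definition}\label{def:necklace}
Let $\gamma$ be a path or a cycle. An \emph{ear} of $\gamma$ is a cycle whose intersection with $\gamma$, as a subgraph, is a path. Let $\kappa(\gamma)$ be the largest number of pairwise disjoint ears of $\gamma$. A \emph{necklace} is a cycle together with pairwise disjoint ears, and the \emph{necklace number} of $G$ is
\[
\kappa(G):=\max\{\kappa(\gamma):\ \gamma\text{ is a cycle of }G\}.
\]
\end{definition}

For example, a cycle with self-loops at $k$ of its vertices has necklace number $k$. If cycles of arbitrary lengths are arranged in a row, each sharing one vertex with the next and none with the later ones, the necklace number is at most $2$. Thus $\kappa(G)$ can be much smaller than both the length of a longest cycle and the number of disjoint cycles.

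\begin{theorem}[Main theorem]\label{thm:main}
Let $\kappa=\kappa(G)$. Then
\[
S(G)\le\frac{(\sqrt\kappa+14)^2}{\pi},\qquad\text{and}\qquad S(G)\ge\cot\frac{\pi}{\kappa}\quad\text{if }\kappa\ge3.
\]
\end{theorem}

We first describe the real points of the region, and then turn to the nonreal ones.

\begin{theorem}[Real case]\label{thm:real}
Let $G$ be strongly connected. Then $\Theta(G)\cap\mathbb R$ is the union of $\{1\}$ and of those of the following sets whose condition holds:
\begin{enumerate}
\item $(0,1)$, if $G$ has two disjoint cycles;
\item $\{0\}$, if $G$ is not a single cycle;
\item $(-1,0)$, if $G$ has an even cycle, and also has an odd cycle or two disjoint cycles;
\item $\{-1\}$, if $G$ has an even cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
Let each vertex $v$ independently choose one arc $(v,u)$, with probability $a_{vu}$. The cycles formed by the chosen arcs make up a nonempty family $\mathcal F$ of disjoint cycles. The determinant is linear in each row, so for $\lambda\ne0$
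\[
\lambda^{-n}\det(\lambda I-A)=\E\prod_{C\in\mathcal F}\bigl(1-\lambda^{-|C|}\bigr).
\]
By strong connectivity, every nonempty family of disjoint cycles is the family $\mathcal F$ of some admissible $0$--$1$ matrix.

For real $\lambda$ with $0<|\lambda|<1$, none of the products vanishes. The admissible matrices form a convex set, so $\lambda\in\Theta(G)$ if and only if products of both signs occur. For $\lambda>0$ the sign is given by the parity of the number of cycles in $\mathcal F$. For $\lambda<0$ it is given by the parity of the number of even cycles. This proves 1 and 3.

At $\lambda=-1$ a product is zero if $\mathcal F$ contains an even cycle and positive otherwise, which proves 4. Finally, a single cycle admits only a permutation matrix. Any other strongly connected digraph has two arcs with the same head, and hence admits a matrix with two equal rows.
\end{proof}

\begin{theorem}[Nonreal case]\label{thm:nonreal}
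Let $\kappa=\kappa(G)$.
\begin{enumerate}
\item Let $\lambda=|\lambda|e^{i\theta}\in\Theta(G)$ with $0<|\lambda|<1$ and $0<\theta<\pi$, and put $K:=\pi\theta/\log(1/|\lambda|)$. Then
\begin{equation}\label{eq:necessary}
K\Bigl(1-\frac{n\theta}{\pi}\Bigr)\le\kappa+13\sqrt K+5.
\end{equation}
\item Conversely, let $\kappa\ge3$ and $0<s<\cot(\pi/\kappa)$. Then $\Theta(G)$ contains every $\lambda$ sufficiently close to $1$ with $|\operatorname{Im}\lambda|\le s(1-\operatorname{Re}\lambda)$.
\end{enumerate}
\end{theorem}

The first part rests on an inequality for absorption times. Let $W$ be a finite nonnegative matrix with spectral radius less than $1$. The \emph{weight} $W(\cdot)$ of a walk is the product of the entries along its arcs. If $y$ is reachable from $x$, the \emph{$W$-walk from $x$ to $y$} is chosen among all walks from $x$ to $y$ with probability proportional to its weight. The trajectory of an absorbing Markov chain, conditioned on its absorbing state, is of this form.

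\begin{theorem}[Absorption times]\label{thm:var}
Let $H$ be a finite digraph with distinct vertices $o,t$, where $t$ has no outgoing arc and is reachable from $o$. Let $k$ and $l$ be the maxima of $\kappa(\gamma)$ and $|\gamma|$ over the paths $\gamma$ from $o$ to $t$. If $W$ is supported on $H$ and $T$ is the length of the $W$-walk from $o$ to $t$, then
\begin{equation}\label{eq:var}
(\E T-l)_+^2\le k\Var T.
\end{equation}
If $k\ge1$, there are Markov chains on $H$, started at $o$ and absorbed at $t$, with $\E T\to\infty$ and $\Var T/(\E T)^2\to1/k$.
\end{theorem}

\begin{remark}[Road map]
The proofs are arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:loops} splits a walk into a path and loops, and associates an ear with each loop.
\item Section~\ref{sec:variance} assigns weights to these ears and proves Theorem~\ref{thm:var}.
\item Section~\ref{sec:reformulation} constructs a winding random walk from an eigenvector.
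\item Section~\ref{sec:necessary} extracts a necklace from that walk and proves \eqref{eq:necessary}.
\item Section~\ref{sec:converse} gives the realizing matrices and completes the proof of Theorem~\ref{thm:main}.
\end{enumerate}
\end{remark}

\section{Decomposition of a walk into loops}\label{sec:loops}

A \emph{loop} is a closed walk $\ell$ of positive length with a specified starting point. Put $\mu_W(\ell):=W(\ell)/|\ell|$. This measure has total mass $-\log\det(I-W)$, and all moments of $|\ell|$ are finite. We write $\LE(X)$ for the path obtained from a walk $X$ by erasing cycles in the order in which they appear. The following facts are standard; see \cite[Chapter 9]{LL}, \cite{LeJan} and \cite{Wilson}.

\begin{lemma}\label{lem:standard}
Let $X$ be the $W$-walk from $x$ to $y$.
\begin{enumerate}
\item The probability that $\LE(X)=\gamma$ is proportional to $W(\gamma)\exp\mu_W\{\ell:\ell\text{ meets }\gamma\}$.
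\item Given $\LE(X)=\gamma$, the multiset of arcs of $X$ is distributed as that of $\gamma$ together with $N_\ell$ copies of each loop $\ell$ meeting $\gamma$. Here the $N_\ell$ are independent Poisson variables with means $\mu_W(\ell)$.
\item Let $\gamma'$ be the loop erasure of an independent $W$-walk from $x'$ to $y$. Stop $X$ at its first visit to $\gamma'$, take the loop erasure, and continue along $\gamma'$ to $y$. The resulting path has the law of $\LE(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The total weight of the walks with loop erasure $\gamma$ is $W(\gamma)\exp\mu_W\{\ell:\ell\text{ meets }\gamma\}$, by \cite[Chapter 9]{LL}. This gives 1. Apply the same formula after multiplying each entry of $W$ by its own variable in $[0,1]$. The result is the generating function asserted in 2.

Up to their first visit to $y$, both walks in 3 are trajectories of the Markov chain with transition probabilities $w_{ab}g(b)/g(a)$, where $g$ is column $y$ of $(I-W)^{-1}$. By Wilson's theorem~\cite{Wilson}, the law of the tree built from successive loop-erased trajectories does not depend on the order of the starting points. Starting with $x',x$ gives the path described in 3, and starting with $x$ gives $\LE(X)$.
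\end{proof}

In this section and the next, $W,o,t,T$ are as in Theorem~\ref{thm:var}, and $\gamma$ is the loop erasure of the $W$-walk from $o$ to $t$. We sort the loops meeting $\gamma$ by the last vertex of $\gamma$ that they contain. A continuous parameter will separate loops with the same last vertex.

\begin{definition}\label{def:site}
A \emph{site} of $\gamma$ is a pair $\zeta=(\eta,u)$, where $\eta=(v,\dots,t)$ is a final segment of $\gamma$ with $v\ne t$, and $u\in(0,1)$. We call $v$ its \emph{base}. We write $(\eta,u)<(\eta',u')$ if $\eta$ is longer than $\eta'$, or if $\eta=\eta'$ and $u<u'$. Integration $d\zeta$ means summation over $\eta$ and integration over $u$.

The matrix $W_\zeta$ is obtained from $W$ by deleting the vertices of $\eta$ other than $v$ and multiplying row $v$ by $u$. For a loop $L$ starting at $v$, put $\nu_\zeta(L):=W_\zeta(L)/u$.
\end{definition}

\begin{lemma}\label{lem:layers}
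Let $F\ge0$ be a function of the multiset of arcs of a loop. For each $\gamma$ and each site $\zeta'$ of $\gamma$,
\begin{align}
\int\sum_L\nu_\zeta(L)F(L)\,d\zeta&=\sum_{\ell\text{ meets }\gamma}\mu_W(\ell)F(\ell),\label{eq:layer1}\\
\int_{\zeta<\zeta'}\sum_L\nu_\zeta(L)F(L)\,d\zeta&\le\sum_\ell\mu_{W_{\zeta'}}(\ell)F(\ell).\label{eq:layer2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\eta$. Let $L$ start at $v$, avoid the other vertices of $\eta$, and use $j$ arcs with tail $v$. Then
\[
\int_0^{u'}\nu_{(\eta,u)}(L)\,du=\int_0^{u'}u^{j-1}W(L)\,du=\frac{W_{(\eta,u')}(L)}{j}.
\]
Exactly $j$ of the $|L|$ cyclic shifts of $L$ start at $v$. Hence multiplying by $F(L)$ and summing over $L$ gives the sum of $\mu_{W_{(\eta,u')}}(\ell)F(\ell)$ over the loops containing $v$. Different segments $\eta$ give disjoint classes of loops, according to the last vertex of $\gamma$ that is met. Summing over $\eta$ proves both statements.
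\end{proof}

Define a finite measure on triples $(\gamma,\zeta,L)$ by
\[
\langle f\rangle:=\E\int\sum_L\nu_\zeta(L)\,f(\gamma,\zeta,L)\,d\zeta,
\]
where the integral runs over the sites of $\gamma$. If this measure is zero, then $T=|\gamma|$ and \eqref{eq:var} is trivial. Otherwise, conditional laws of triples refer to its normalization. Lemma~\ref{lem:standard}(2) and \eqref{eq:layer1} give
\begin{equation}\label{eq:moments}
\E T-\E|\gamma|=\langle|L|\rangle,\qquad \Var T\ge\E\Var(T\mid\gamma)=\langle|L|^2\rangle.
\end{equation}

We associate two cycles with a triple. Write $L$ as an arc $(v,x)$ followed by a walk $L^\circ$ from $x$ to $v$.
\begin{itemize}
\item The cycle $C$ consists of $(v,x)$ and $\LE(L^\circ)$.
\item The cycle $B$ consists of $(v,x)$, the loop erasure of $L^\circ$ stopped at its first visit to $\gamma$, and the part of $\gamma$ from that point to $v$.
\end{itemize}
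Since $L$ avoids the vertices of $\gamma$ after $v$, the cycle $B$ is well defined. It is an ear of $\gamma$, and it intersects $\gamma$ in a subpath ending at $v$.

\begin{lemma}\label{lem:coupling}
The following properties hold.
\begin{enumerate}
\item Given $\zeta$, the path $\gamma$ and the loop $L$ are independent, and $B$ has the same law as $C$.
\item Given $(\zeta,C)$, the multiset of arcs of $L$ is distributed as that of $C$ together with independent Poisson numbers of the loops $\ell$ meeting $C$, with means $\mu_{W_\zeta}(\ell)$. In particular, the conditional variance of $|L|$ is
\[
q(\zeta,C):=\sum_{\ell\text{ meets }C}\mu_{W_\zeta}(\ell)|\ell|^2.
\]
\item Let $B,B'$ belong to the triples $(\gamma,\zeta,L)$ and $(\gamma,\zeta',L')$, where $\zeta<\zeta'$. If $B'$ meets $B$, then $B'$ meets $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\nu_\zeta$ depends on $\gamma$ only through $\zeta$, which gives the independence. Given $\zeta$ and $x$, the walk $L^\circ$ is the $W_\zeta$-walk from $x$ to $v$. Thus 2 follows from Lemma~\ref{lem:standard}(2).

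Let $\gamma^-$ be the part of $\gamma$ from $o$ to $v$. By Lemma~\ref{lem:standard}(1), its law given $\zeta$ is proportional to
\[
W(\gamma^-)\exp\mu_W\{\ell:\ell\text{ meets }\gamma^-\text{ and avoids }\eta\}.
\]
The loop erasure of the $W_\zeta$-walk from $o$ to $v$ has the same law, because the loops through $v$ contribute a constant factor. Lemma~\ref{lem:standard}(3), applied to $W_\zeta$ for each $x$, completes the proof of 1.

For 3, take a common vertex of $B$ and $B'$. If it is not on $\gamma$, it belongs to $L$. If it is on $\gamma$, it comes no later than the base $v$ of $\zeta$. The subpath $B'\cap\gamma$ ends no earlier than $v$, so it then contains $v$, which belongs to $L$.
\end{proof}

\section{A sharp variance inequality}\label{sec:variance}

The idea is that the duration of a loop fluctuates because of the smaller loops inside it. A loop that is met by many later ears therefore contributes to the variance many times. The following weights keep track of this multiplicity.

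\begin{lemma}\label{lem:weights}
There are bounded functions $Y(\gamma,\zeta,L)\ge1$ and $Z(\zeta,C)\ge1$ such that
\begin{align}
Y(\gamma,\zeta,L)&=1+\int_{\zeta'>\zeta}\sum_{L'}\nu_{\zeta'}(L')\,Z(\zeta',B')\,\mathbf 1\{B'\text{ meets }L\}\,d\zeta',\label{eq:Y}\\
Z(\zeta,C)&=\E[\,Y\mid\zeta,C\,].\label{eq:Z}
\end{align}
Here $B'$ is the ear of the triple $(\gamma,\zeta',L')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:coupling}(1), a function of $(\zeta,C)$ can also be evaluated at $(\zeta,B)$. Put
\[
\Lambda(\zeta):=\int_{\zeta'>\zeta}\sum_{L'}\nu_{\zeta'}(L')\,d\zeta'.
\]
This depends only on $\zeta$ and is at most $-\log\det(I-W)$. Start with $Z=1$ and apply \eqref{eq:Y} and \eqref{eq:Z} alternately. The iterates increase. They stay below $e^{\Lambda(\zeta)}$, since
\[
1+\int_{\zeta'>\zeta}e^{\Lambda(\zeta')}\sum_{L'}\nu_{\zeta'}(L')\,d\zeta'=e^{\Lambda(\zeta)}.
\]
Their limits solve both equations by monotone convergence.
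\end{proof}

From now on we omit $\zeta$ from the arguments of $Z$ and $q$. Put $\tau:=\E[\,|L|\mid\zeta,C\,]$.

\begin{lemma}[Variance bound]\label{lem:energy}
We have $\langle Z(C)\tau^2\rangle\le\langle|L|^2\rangle$.
\end{lemma}

\begin{proof}
We estimate $\langle Y|L|^2\rangle$ from both sides.

\medskip
\noindent\emph{Step 1: the upper estimate.}
Insert \eqref{eq:Y} and integrate first over $(\zeta,L)$, with $(\gamma,\zeta',L')$ fixed. By \eqref{eq:layer2},
\[
\int_{\zeta<\zeta'}\sum_L\nu_\zeta(L)|L|^2\,\mathbf 1\{B'\text{ meets }L\}\,d\zeta\le q(\zeta',B').
\]
Together with Lemma~\ref{lem:coupling}(1), this gives
\[
\langle Y|L|^2\rangle\le\langle|L|^2\rangle+\langle Z(B)q(B)\rangle=\langle|L|^2\rangle+\langle Z(C)q(C)\rangle.
\]

\medskip
\noindent\emph{Step 2: the lower estimate.}
Condition on $(\zeta,C)$ and average $Y$ over $\gamma$, which is independent of $L$. By \eqref{eq:Y}, the result is an increasing function of the vertex set of $L$. Hence it is an increasing function of the independent Poisson variables in Lemma~\ref{lem:coupling}(2), and so is $|L|^2$. Increasing functions of independent variables are nonnegatively correlated, by the inequality of Harris~\cite{Harris}. Therefore
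\[
\langle Y|L|^2\rangle\ge\bigl\langle Z(C)\bigl(\tau^2+q(C)\bigr)\bigr\rangle.
\]
The finite term $\langle Z(C)q(C)\rangle$ cancels when the two estimates are compared.
\end{proof}

The next proof adapts the random selection argument for the Caro--Wei bound on independent sets; see~\cite{AlonSpencer}.

\begin{lemma}[Packing bound]\label{lem:packing}
We have $\langle1/Z(C)\rangle\le\E\kappa(\gamma)$.
\end{lemma}

\begin{proof}
Fix $\gamma$, and let $\xi$ be exponential with mean $1$. Given $\xi$, take a Poisson process of pairs $(\zeta,L)$ with intensity $\xi Z(B)\nu_\zeta(L)\,d\zeta$. Almost surely its points have distinct sites. Keep a point $(\zeta,L)$ if no point with a later site has an ear that meets $L$. By Lemma~\ref{lem:coupling}(3), the ears of the kept points are pairwise disjoint. So at most $\kappa(\gamma)$ points are kept.

By \eqref{eq:Y}, a point at $(\zeta,L)$ is kept with conditional probability $e^{-\xi(Y-1)}$. Since $\E[\xi e^{-\xi(Y-1)}]=Y^{-2}$, the expected number of kept points is $\int\sum_L\nu_\zeta(L)Z(B)Y^{-2}\,d\zeta$. Averaging over $\gamma$ yields
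\[
\langle Z(B)/Y^2\rangle\le\E\kappa(\gamma).
\]
The arithmetic--geometric mean inequality gives
\[
\frac{Z(B)}{Y^2}\ge\frac2Y-\frac1{Z(B)}.
\]
Moreover, $\langle1/Y\rangle\ge\langle1/Z(C)\rangle$ by \eqref{eq:Z} and Jensen's inequality, and $\langle1/Z(B)\rangle=\langle1/Z(C)\rangle$ by Lemma~\ref{lem:coupling}(1). The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By \eqref{eq:moments}, the Cauchy--Schwarz inequality and the last two lemmas,
\[
(\E T-\E|\gamma|)^2=\langle\tau\rangle^2\le\langle1/Z(C)\rangle\,\langle Z(C)\tau^2\rangle\le\E\kappa(\gamma)\cdot\Var T.
\]
This implies \eqref{eq:var}.

For sharpness, take a path $\gamma$ from $o$ to $t$ with disjoint ears $C_1,\dots,C_k$. At the last vertex of $C_j\cap\gamma$, let the chain follow $C_j$ with probability $\alpha_j$ and $\gamma$ otherwise. All other moves on the path and the ears are deterministic. Then $T=|\gamma|+\sum_j|C_j|N_j$ with independent geometric variables $N_j$. Choose $\alpha_j$ so that $\E N_j=r/|C_j|$. As $r\to\infty$, we have $\E T=kr+O(1)$ and $\Var T=kr^2+O(r)$.
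\end{proof}

\section{Reformulation of the eigenvalue equation}\label{sec:reformulation}

Let $\lambda$, $\theta$ and $K$ be as in Theorem~\ref{thm:nonreal}(1). Let $Ax=\lambda x$, where $A$ is stochastic and supported on $G$, and $x\ne0$. Put $U:=\{v:x_v\ne0\}$. As in \cite{Dynkin,VVAG}, we pass to arguments and logarithms of moduli, and use convexity.

\begin{lemma}[Argument parametrization]\label{lem:angles}
There are a stochastic matrix $(p_{vu})$ on $U$, supported on $G$, and real numbers $\Delta_{vu}\equiv\arg(x_u/x_v)\pmod{2\pi}$ for the arcs with $p_{vu}>0$, such that for every $v\in U$
\[
\sum_up_{vu}\Delta_{vu}=\theta,\qquad
\sum_up_{vu}(\Delta_{vu}-\theta)^2\le\frac{2\pi\theta}{K}+2\sum_up_{vu}\log\Bigl|\frac{x_u}{x_v}\Bigr|.
\]
\end{lemma}

\begin{proof}
Fix $v$. The convex hull of the points $x_u/x_v$ with $a_{vu}>0$ contains $\lambda$. Let $s\ge1$ be maximal such that it contains $s\lambda$. Note that $2\pi\theta/K=-2\log|\lambda|$. If $s\lambda$ is one of the points $x_u/x_v$, take $p_{vu}=1$ and $\Delta_{vu}=\theta$.

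Otherwise $s\lambda$ lies strictly between two such points. By maximality of $s$, the line through them does not contain $0$. Its polar equation is $r(\alpha)=r_0/\cos(\alpha-\alpha_0)$, on an open interval of length $\pi$ containing $\theta$. The two points have arguments $\Delta_1<\theta<\Delta_2$ in this interval. Give them the probabilities for which the mean argument is $\theta$. Since $(\log r)''=\sec^2(\alpha-\alpha_0)\ge1$, Taylor's formula gives
\[
\E\log r(\Delta)\ge\log r(\theta)+\tfrac12\E(\Delta-\theta)^2.
\]
Finally, $r(\theta)=s|\lambda|\ge|\lambda|$.
\end{proof}

We now let the chain remember its total rotation. A \emph{state} is a pair $(v,\varphi)\in U\times\mathbb R$ with $2\pi\varphi/K\equiv\arg x_v\pmod{2\pi}$. The \emph{lifted chain} moves from $(v,\varphi)$ to $(u,\varphi+K\Delta_{vu}/(2\pi))$ with probability $p_{vu}$. Put
\[
d:=\frac{K\theta}{2\pi},\qquad V(v,\varphi):=\varphi+\frac{K^2}{2\pi^2}\log|x_v|.
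\]
By Lemma~\ref{lem:angles}, the increments of $\varphi$ and $V$ in one step from any state satisfy
\begin{equation}\label{eq:drift}
\E[\delta\varphi]=d>0,\qquad\E[(\delta\varphi-d)^2]\le\E[\delta V].
\end{equation}
The translation $(v,\varphi)\mapsto(v,\varphi+K)$ preserves the lifted chain and adds $K$ to both $\varphi$ and $V$.

\section{Necessary eigenvalue conditions}\label{sec:necessary}

This section proves \eqref{eq:necessary}. The inequality is trivial for $K<4$, so assume $K\ge4$ and set
\[
\varepsilon:=K^{-1/2},\qquad\beta:=1-\varepsilon,\qquad N:=\lceil2\sqrt K\rceil,\qquad h:=\frac{2K}{N},\qquad c:=3\sqrt K+1.
\]
Then $1/2\le\beta<1$ and $h\le\sqrt K$. For $j\in\mathbb Z$, the $j$th \emph{band} is the set of states with
\[
jh\le\varphi+V<(j+1)h.
\]
Any $N$ consecutive bands contain exactly one state over each vertex of $U$. In particular, the projection to $G$ is injective on each band.

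\begin{lemma}[Crossing a band]\label{lem:band}
Let $y$ be a state whose band contains $n_y$ states. In the digraph of the lifted chain there is a path from $y$ to a state $y'$ in a later band, with all its other vertices in the band of $y$, and with $k^*$ pairwise disjoint ears in that band, where
\begin{equation}\label{eq:band}
2\beta\bigl(\varphi(y')-\varphi(y)-dn_y\bigr)-\bigl(V(y')-V(y)\bigr)-\tfrac94\le k^*\le c.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho:=h+1/2$. Let $D$ be the set of states in the band of $y$ with $|\varphi-\varphi(y)|<\rho$. Start the lifted chain at $y$, and let $T$ be its exit time from $D$ and $y'$ its exit state. Since $D$ is finite and $\varphi$ has positive drift, the chain leaves $D$ almost surely from every state. Hence $T$ has exponential tails. Define the following functions of $y'$:
\[
a:=\varphi(y')-\varphi(y),\quad b:=V(y')-V(y),\quad m:=d\,\E[T\mid y'],\quad\sigma^2:=d^2\Var(T\mid y'),
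\]
and put $z:=a-m$.

\medskip
\noindent\emph{Step 1: choose the exit state.}
Let $Q$ be the sum of $(\delta\varphi-d)^2$ over the $T$ steps. Optional stopping and \eqref{eq:drift} give
\[
\E z=0,\qquad\E[z^2+\sigma^2]=\E(a-dT)^2=\E Q\le\E b.
\]
The last increment of $\varphi$ exceeds $a-\rho$, so also $\E(a-\rho-d)_+^2\le\E Q\le\E b$. Combine these two inequalities with weights $\beta$ and $\varepsilon$. Some exit state $y'$ of positive probability then satisfies
\begin{equation}\label{eq:exit}
z+b\ge\beta(z^2+\sigma^2)+\varepsilon(a-\rho-d)_+^2.
\end{equation}
Fix such a state.

\medskip
\noindent\emph{Step 2: the exit state lies in a later band.}
From $y$ to $y'$ the function $\varphi+V$ increases by
\[
a+b\ge m+z^2/2>0.
\]
If $|a|<\rho$, then $y'$ is outside the band of $y$, and so it is in a later one. If $|a|\ge\rho$, the same conclusion follows from
\[
a+b\ge m+|z|-\tfrac12\ge|a|-\tfrac12\ge h.
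\]

\medskip
\noindent\emph{Step 3: count the ears.}
Restrict the transition matrix to $D\cup\{y'\}$ and replace row $y'$ by zero. The result $W$ has spectral radius less than $1$. The trajectory conditioned on exiting at $y'$ is the $W$-walk from $y$ to $y'$. Let $k$ be the largest number of disjoint ears of a path from $y$ to $y'$ in the digraph of $W$. All these ears lie in $D$, and all these paths have length at most $n_y$.

Theorem~\ref{thm:var} gives $(m-dn_y)_+^2\le k\sigma^2$. Hence
\[
\sigma^2\ge2(m-dn_y)-k,
\]
also when $k=0$. Put $g:=2\beta(a-dn_y)-b$. Substitution in \eqref{eq:exit} gives
\[
g\le\beta k+(1+2\beta)z-\beta z^2\le k+\frac{(1+2\beta)^2}{4\beta}\le k+\frac94.
\]
We may therefore retain $k^*:=\max\{0,\lceil g-9/4\rceil\}$ of the ears.

\medskip
\noindent\emph{Step 4: bound $k^*$.}
By \eqref{eq:exit}, $b\ge\varepsilon(a-\rho-d)_+^2-1/2$. If $a\le dn_y$, then $g\le1/2$. Otherwise
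\[
g\le2(a-d)-\varepsilon(a-\rho-d)_+^2+\tfrac12\le2\rho+\frac1\varepsilon+\frac12\le3\sqrt K+\frac32.
\]
In both cases $k^*\le c$.
\end{proof}

Paths from different bands may overlap after projection to $G$. We remove such overlaps as follows.

Every arc with $p_{vu}>0$ has a \emph{jump}, the change of band index along any of its lifts. The jumps along a closed walk add up to a multiple of $N$. A \emph{block} is a path in $G$ together with at most $c$ pairwise disjoint ears, such that all arcs of the path and the ears have jump zero. A \emph{round} is a cyclic sequence of blocks in which an arc of positive jump joins the last vertex of each path to the first vertex of the next. Its \emph{winding} is the sum of these jumps divided by $N$, a positive integer.

\begin{lemma}[Uncrossing]\label{lem:uncross}
A round of winding $w$ has at most $(\kappa(G)+2c)w$ ears in total.
\end{lemma}

\begin{proof}
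Suppose two blocks $P,P'$ of a round meet. Within a block, every vertex is reachable from the first vertex of the path and can reach the last one. Hence there is a path of arcs of jump zero from the start of $P$ to the end of $P'$, and another from the start of $P'$ to the end of $P$. Replace $P$ and $P'$ by these two paths, without ears. This splits the round into two rounds whose windings add up to the old winding. At most $2c$ ears are lost.

Repeat this operation as long as possible. Windings are positive integers, so we end with $r\le w$ rounds, having lost at most $2c(r-1)$ ears. In each final round the blocks are pairwise disjoint. Its paths and joining arcs therefore form a cycle. No ear of a block contains a joining arc, because their jumps differ. Hence the ears of the blocks are disjoint ears of this cycle, and there are at most $\kappa(G)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonreal}(1)]
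Apply Lemma~\ref{lem:band} repeatedly to obtain states $y_0,y_1,\dots$ in strictly increasing bands. Two of them, $y_i$ and $y_j$ with $i<j$, lie over the same vertex. Then $y_j$ is the translate of $y_i$ by $wK$ for an integer $w\ge1$.

Project the paths from $y_i$ to $y_j$, with their ears, to $G$, and regard the last arc of each path as a joining arc. This gives a round of winding $w$. Along it, both $\varphi$ and $V$ increase by $wK$. The bands of $y_i,\dots,y_{j-1}$ are distinct and lie among $wN$ consecutive bands, so they contain at most $wn$ states. Summing \eqref{eq:band} shows that the round has at least
\[
\Bigl((2\beta-1)K-2dn-\tfrac94N\Bigr)w
\]
ears. Since $2dn=Kn\theta/\pi$, Lemma~\ref{lem:uncross} gives
\[
K\Bigl(1-\frac{n\theta}{\pi}\Bigr)\le\kappa+2c+2\varepsilon K+\tfrac94N\le\kappa+\tfrac{25}2\sqrt K+\tfrac{17}4.
\]
This implies \eqref{eq:necessary}.
\end{proof}

\section{Every smaller sector is realized near $1$}\label{sec:converse}

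On a necklace the characteristic equation is a multiplicative relation, as it is for a cycle with self-loops. We solve it with the argument parametrization of \cite{VVAG,VGcycle}.

\begin{proof}[Proof of Theorem~\ref{thm:nonreal}(2)]
Take a cycle $C_0$ with disjoint ears $C_1,\dots,C_\kappa$, and put $l_j:=|C_j|$. A stochastic matrix on this necklace extends to one on $G$ by choosing the remaining rows arbitrarily, and its eigenvalues are retained. By Theorem~\ref{thm:real}, the necklace realizes $(0,1]$. By conjugation, we may assume that $\lambda=|\lambda|e^{i\theta}$ with $\theta>0$ small.

At the last vertex of $C_j\cap C_0$, follow $C_j$ with probability $\alpha_j\in[0,1)$ and $C_0$ otherwise. All other moves are deterministic. The only cycles of the necklace are $C_0,\dots,C_\kappa$, so
\[
\det(I-\lambda^{-1}A)=\prod_{j=1}^\kappa(1-\alpha_j\lambda^{-l_j})-\lambda^{-l_0}\prod_{j=1}^\kappa(1-\alpha_j).
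\]
With $t_j:=\alpha_j/(1-\alpha_j)\in[0,\infty)$, the eigenvalue condition becomes
\begin{equation}\label{eq:product}
\prod_{j=1}^\kappa\bigl(1+t_j(1-\lambda^{-l_j})\bigr)=\lambda^{-l_0}.
\end{equation}

Put $M_j:=\Arg(1-\lambda^{-l_j})$. In the given sector,
\[
\Arg(\lambda-1)\ge\pi-\arctan s>\frac\pi2+\frac\pi\kappa,
\]
and $(1-\lambda^{-l_j})/(\lambda-1)\to l_j$ as $\lambda\to1$. For $\lambda$ in the sector and close to $1$, we therefore have $|\lambda|<1$, all $l_j\theta<\pi$, and $\pi/2+\pi/\kappa<M_j<\pi$.

As $t_j$ runs through $[0,\infty)$, the argument $u_j$ of the $j$th factor runs through $[0,M_j)$. Its modulus is $\sin M_j/\sin(M_j-u_j)$. Hence \eqref{eq:product} holds if
\[
\sum_ju_j=2\pi-l_0\theta,\qquad\Psi:=\sum_j\log\frac{\sin M_j}{\sin(M_j-u_j)}=l_0\log\frac1{|\lambda|}.
\]
First let all $u_j$ equal $\bar u:=(2\pi-l_0\theta)/\kappa$. Then $\bar u<M_j$ and $M_j-\bar u/2>\pi/2$, so $\sin(M_j-\bar u)>\sin M_j$ and $\Psi<0$. Now increase $u_1$ towards $M_1$, and decrease the other arguments equally so that the sum is preserved. They stay positive, since $M_1+l_0\theta<2\pi$, and $\Psi\to+\infty$. By continuity, $\Psi$ takes the required positive value.
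\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Theorem~\ref{thm:nonreal}(2). For the upper bound, consider a sequence $\lambda\to1$ in $\Theta(G)$ with $\operatorname{Im}\lambda>0$. Eigenvalues of modulus $1$ are roots of unity of order at most $n$, so eventually $|\lambda|<1$. Since $\theta\to0$, inequality \eqref{eq:necessary} shows that $K$ stays bounded. Its upper limit $K_*$ satisfies $K_*\le\kappa+13\sqrt{K_*}+5$, and hence
\[
\sqrt{K_*}\le\tfrac{13}2+\sqrt{\kappa+48}\le\sqrt\kappa+14.
\]
Finally,
\[
\frac{|\operatorname{Im}\lambda|}{1-\operatorname{Re}\lambda}\le\frac{\theta}{1-|\lambda|}=(1+o(1))\frac K\pi.\qedhere
\]
\end{proof}

\section{Conclusions and further research questions}

Theorem~\ref{thm:main} determines the slope at $1$ of the spectral region of every zero pattern, with a relative error that tends to zero as the necklace number grows. To this accuracy, necklaces are extremal among all digraphs with the same necklace number. Theorem~\ref{thm:var} shows that paths with ears are exactly extremal for the variability of long absorption times. Theorem~\ref{thm:real} gives the real part of the region for strongly connected patterns.

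We have not determined $S(G)$ exactly, and for patterns whose cycles are all short the Kellogg--Stephens bound can be better than ours. It is natural to ask whether $S(G)=\cot(\pi/\kappa(G))$ whenever $\kappa(G)\ge2$. By~\cite{KS}, this holds if every vertex has a self-loop. Our proof loses accuracy in the quadratic estimate of Lemma~\ref{lem:angles} and in the cutting and joining of Section~\ref{sec:necessary}. A second question is to find the parameter that governs the region near the other roots of unity, where the residues of the cycle lengths must also play a role.

\section{Declaration of generative AI}

This paper was written by an AI system. No step of the proofs relies on numerical computation.

\end{document}
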